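# A SHORT PROOF OF SOME TOPOLOGICAL AND MIXED MINIMAX THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the minimax theorem of Lin and Cheng for functions that are compactly locally upward in one variable and finitely weakly downward, with closed compact upper level sets, in the other. One choice of a nearly minimal pair of disjoint level sets replaces the iterative part of the original proof. Their two theorems for interval spaces are also proved, under the original compactness and semicontinuity assumptions.

## 1. Introduction

Throughout, $f$ is a real function on the product of two nonempty sets $X$ and $Y$. We are concerned with the equality

$$
(*)\qquad \inf_Y\sup_X f(x,y)=\sup_X\inf_Y f(x,y).
$$

Without linear structure, concavity and convexity can be replaced by the conditions below. An *interval space* [11] is a topological space in which any two points $a,b$ are assigned a connected set $[a,b]=[b,a]$ containing them.

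(I) Conditions on $X$:

$(\mathrm S_*)$ $X$ is an interval space, and $f(x,y)\ge\min\{f(a,y),f(b,y)\}$ whenever $a,b\in X$, $x\in[a,b]$ and $y\in Y$.

(D) $f$ is *downward* on $X$ [9]. This means that to each $\varepsilon>0$ corresponds a $\delta>0$ such that any $a,b\in X$ admit a $c\in X$ with $f(c,\cdot)\ge\min\{f(a,\cdot),f(b,\cdot)\}$ on $Y$, the left side exceeding the right by at least $\delta$ wherever $|f(a,\cdot)-f(b,\cdot)|\ge\varepsilon$.

(II) Conditions on $Y$:

$(\mathrm S^*)$ $Y$ is an interval space, and $f(x,z)\le\max\{f(x,p),f(x,q)\}$ whenever $p,q\in Y$, $z\in[p,q]$ and $x\in X$.

(U) $f$ is *upward* on $Y$, that is, $-f$ is downward on $Y$.

For compact $X$ and $f$ upper semicontinuous (usc) on $X$, Simons [9] deduced $(*)$ from (D) and (U). Weaker forms of (D) were used by Domokos [2] and Kindler [5], and unifying theorems were given by Simons [10] and by Oettli and Schläger [8]. Lin and Cheng [7, Theorem 1] proved $(*)$ when $f$ is finitely weakly downward on $X$, is compactly locally upward on $Y$, and has closed compact upper level sets in $X$. They also obtained two theorems involving $(\mathrm S^*)$, referring to [1] for part of the argument.

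The proof of Theorem 1 in [7] reduces to two level sets. It shrinks each of them by an iteration, keeping track of inclusions, until it is minimal up to $\delta$. It then shows that an intermediate level set meets both, each time by a case distinction on a second level $r+\varepsilon$.

In Section 3 we choose instead, among all disjoint pairs of level sets, one for which the *sum of the two maxima* is within $\delta$ of its infimum. The upward condition is then applied once, and its $\delta$-inequality is evaluated at a single point. The iterations, the chains of inclusions and the case distinctions all disappear. We also include a short common proof of Theorems 2 and 3 of [7], in which $Y$ is an interval space and $f$ is lower semicontinuous on its intervals. No minimax or intersection theorem is assumed.

The theorems are those of [7], and the simplification lies in the choice of the pair, which I have not found in earlier work. The other ingredients are known and are proved here in full. Lemma 1 is the usual reduction to two level sets (cf. Terkelsen [12] and Joó [4]). Lemma 2 and its proof are essentially [7, Lemma 2], which expresses Simons' pseudoconnectedness [10]. Lowering a maximum by $\delta$ is the device of [7] and goes back, to my knowledge, to Simons [9, 10]. The proof of Theorems 2 and 3 is the connectedness argument of the level set method [3, 4, 6, 11]. The step-by-step comparison above is with [7] only; in particular, I know [2] and [5] only through that paper.

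## 2. Preliminaries

From now on $X$ is a topological space.

**Definition.** $(\mathrm{FD}_*)$ $f$ is *finitely weakly downward* on $X$ if, given $a,b\in X$ and a finite set $F\subset Y$, some $c\in X$ satisfies

$$
f(c,y)\ge\min\{f(a,y),f(b,y)\}\qquad (y\in F),
$$

with strict inequality for those $y\in F$ at which $f(a,y)\ne f(b,y)$.

(CLU) $f$ is *compactly locally upward* on $Y$ if to each $\varepsilon>0$ corresponds a $\delta>0$ such that, given $p,q\in Y$ and a compact set $K\subset X$, some $z\in Y$ satisfies

$$
f(x,z)\le\max\{f(x,p),f(x,q)\}\quad\text{for all }x\in X, \tag{1}
$$

$$
f(x,z)\le\max\{f(x,p),f(x,q)\}-\delta\quad\text{if }x\in K\text{ and }|f(x,p)-f(x,q)|\ge\varepsilon. \tag{2}
$$

Put $v=\inf_Y\sup_X f$. For $r\in\mathbf R$, $y\in Y$ and finite $A\subset Y$, write

$$
U^r(y)=\{x\in X:f(x,y)\ge r\},\qquad U^r(A)=\bigcap_{y\in A}U^r(y),\qquad U^r(\emptyset)=X.
$$

We use two compactness conditions:

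(K) Every $U^r(y)$ is closed and compact.

$(\mathrm K_0)$ Every $U^r(y)$ is closed, and $U^{r_0}(y_0)$ is compact for some $y_0\in Y$ and some $r_0<v$.

Each of them makes every $f(\cdot,y)$ usc. Once $r$ and $A$ have been fixed, we abbreviate

$$
V(y)=U^r(A)\cap U^r(y),\qquad h(y)=\sup_{x\in U^r(A)}f(x,y).
$$

**Remark.** Condition (K) is the hypothesis of [7], where compact level sets are treated as closed (see the proof of Lemma 2 there). Closedness is automatic in a Hausdorff space and cannot be omitted in general. Indeed, give $X=Y=\mathbf N$ the indiscrete topology, and let $f(x,y)$ be $1$ for $x>y$ and $0$ otherwise. All sets are compact, and $(\mathrm{FD}_*)$ and (CLU) hold with $c=\max\{a,b\}$, $z=\max\{p,q\}$ and $\delta=\varepsilon$. But the two sides of $(*)$ are $1$ and $0$.

**Lemma 1.** *Assume* (K) *or* $(\mathrm K_0)$. *If $(*)$ fails, then there are $r<v$ and a finite set $A\subset Y$ such that $h\ge v$ on $Y$ and $V(p)\cap V(q)=\emptyset$ for some $p,q\in Y$.*

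**Proof.** Failure of $(*)$ means that $\sup_X\inf_Y f<v$. So, for $r<v$ close enough to $v$, the closed sets $U^r(y)$ have empty intersection and one of them is compact. Hence $U^r(F)=\emptyset$ for some finite $F\subset Y$.

Among all pairs $(r,F)$ with $r<v$ and $U^r(F)=\emptyset$, take one with $|F|$ least. The definition of $v$ gives $|F|\ge2$. Pick distinct $p,q\in F$ and put $A=F\setminus\{p,q\}$, so that $V(p)\cap V(q)=\emptyset$. For $y\in Y$ and $r\le s<v$, the set $U^s(A\cup\{y\})$ is nonempty by minimality, so $h(y)\ge s$. Thus $h(y)\ge v$. $\square$

**Lemma 2.** *Assume either* (K) *and* $(\mathrm{FD}_*)$, *or* $(\mathrm K_0)$ *and* $(\mathrm S_*)$. *Fix $r\in\mathbf R$ and a finite set $A\subset Y$. If $V(p)\cap V(q)=\emptyset$ and $V(z)\subset V(p)\cup V(q)$, then $V(z)$ cannot meet both $V(p)$ and $V(q)$.*

**Proof.** Otherwise $V(z)$ is the disjoint union of the nonempty closed sets $P=V(z)\cap V(p)$ and $Q=V(z)\cap V(q)$.

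(a) Under (K) and $(\mathrm{FD}_*)$, let $a$ maximize $f(\cdot,q)$ on $P$ and let $b$ maximize $f(\cdot,p)$ on $Q$. Take $c$ from $(\mathrm{FD}_*)$ for $a,b$ and $F=A\cup\{p,q,z\}$. Then $c\in V(z)$, and by symmetry we may suppose that $c\in P$. Since $f(a,q)<r\le f(b,q)$, we get $f(c,q)>f(a,q)$, contrary to the choice of $a$.

(b) Under $(\mathrm S_*)$, take any $a\in P$ and $b\in Q$. The connected set $[a,b]$ lies in $V(z)=P\cup Q$ and meets both parts, which is impossible. $\square$

## 3. Main results

**Theorem 1** [7, Theorem 1]. *Let $X$ be a topological space, and let every $U^r(y)$ be closed and compact. If $f$ satisfies* (CLU) *and* $(\mathrm{FD}_*)$, *then $(*)$ holds.*

**Proof.** Suppose not, and take $r$ and $A$ from Lemma 1. Each $V(y)$ is nonempty and compact, so the supremum $h(y)$ is attained on $V(y)$. In particular, $h$ and $v$ are finite. Let $\delta$ correspond to $\varepsilon=v-r$ in (CLU). By Lemma 1,

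$$
m=\inf\{h(p)+h(q):\ p,q\in Y,\ V(p)\cap V(q)=\emptyset\}
$$

satisfies $2v\le m<\infty$. Choose $p,q$ with

$$
V(p)\cap V(q)=\emptyset,\qquad h(p)+h(q)<m+\delta,
$$

and take $z$ from (CLU) for $p,q$ and $K=V(p)\cup V(q)$. By (1), $V(z)\subset V(p)\cup V(q)$.

Let $x\in V(z)$ satisfy $f(x,z)=h(z)\ge v$. By (1) and symmetry we may suppose that $f(x,p)\ge v$. Then $x\in V(p)$, so $x\notin V(q)$, that is, $f(x,q)<r=v-\varepsilon$. Hence (2) applies at $x$ and gives

$$
h(z)=f(x,z)\le f(x,p)-\delta\le h(p)-\delta.
$$

Thus $h(z)+h(q)<m$, and the definition of $m$ forces $V(z)$ to meet $V(q)$. It also meets $V(p)$, at $x$. This contradicts Lemma 2. $\square$

**Remark.** Theorem 1 remains true if $\delta$ in (CLU) is allowed to depend on $K$ as well as on $\varepsilon$. To see this, fix $K$ at the outset as the union of the two disjoint sets supplied by Lemma 1. Then define $m$, and choose $p,q$, using only pairs for which $V(p)$ and $V(q)$ are disjoint subsets of $K$. Since $V(z)\subset V(p)\cup V(q)\subset K$, the rest of the proof is unchanged.

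**Corollary** (Kindler [5], Simons [9]). *Let $X$ be compact and let $f(\cdot,y)$ be usc for every $y\in Y$. If $f$ satisfies* (U) *and one of* $(\mathrm{FD}_*)$, (D), *then $(*)$ holds.*

**Proof.** Condition (K) holds, and (U) implies (CLU). Also, (D) implies $(\mathrm{FD}_*)$: take $\varepsilon$ smaller than every nonzero number $|f(a,y)-f(b,y)|$ with $y\in F$. So Theorem 1 applies. $\square$

**Theorem 2** [7, Theorem 2]. *Let $X$ be a topological space and $Y$ an interval space, and let each $f(x,\cdot)$ be lower semicontinuous on every interval of $Y$. If* (K), $(\mathrm{FD}_*)$ *and* $(\mathrm S^*)$ *are satisfied, then $(*)$ holds.*

**Theorem 3** [7, Theorem 3]. *Let $X$ and $Y$ be interval spaces, and let each $f(x,\cdot)$ be lower semicontinuous on every interval of $Y$. If* $(\mathrm K_0)$, $(\mathrm S_*)$ *and* $(\mathrm S^*)$ *are satisfied, then $(*)$ holds.*

**Proof of Theorems 2 and 3.** Suppose that $(*)$ fails, and take $r,A,p,q$ from Lemma 1. By $(\mathrm S^*)$, we have $V(z)\subset V(p)\cup V(q)$ for all $z\in[p,q]$. The two sets

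$$
G_y=\{z\in[p,q]: f(x,z)>r\text{ for some }x\in V(y)\},\qquad y\in\{p,q\},
$$

are open in $[p,q]$ by lower semicontinuity. Since $h>r$ on $Y$, they cover $[p,q]$, and $p\in G_p$, $q\in G_q$. By Lemma 2 they are disjoint. This contradicts the connectedness of $[p,q]$. $\square$
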